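# SplitLQ: Non-stationary Linear Quadratic Control at the Minimax Rate for Each Drifting Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control when the state matrix $A_t$ and the input matrix $B_t$ are unknown and change over time. The best known dynamic regret is of order $T^{3/5}V^{2/5}$, where $V$ is the joint variation of the two matrices, and it requires a given sequence of stabilizing controllers. We show that the two matrices have different prices. With separate variations $V_A$ and $V_B$, the minimax regret is $\tilde\Theta(T^{1/3}V_A^{2/3}+\sqrt T+T^{3/5}V_B^{2/5})$. With $S_A$ and $S_B$ constant pieces, it is $\tilde\Theta(S_A+\sqrt{S_BT})$. If the input matrix is fixed and known, only the terms in $V_A$ and $S_A$ remain, up to logarithms. Our algorithm, SplitLQ, attains these rates without knowing any of the four budgets. We also obtain the same rates with no stabilizing controller given, provided the system moves at a small constant speed on average.

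## 1 Introduction

A learner controls a linear system for $T\ge3$ steps. At step $t$ it observes the state $x_t\in\mathbb R^{d_x}$, chooses an input $u_t\in\mathbb R^{d_u}$, and pays $c(x_t,u_t):=x_t^\top Qx_t+u_t^\top Ru_t$. The state starts at $x_1=0$ and follows
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\tag{1}$$
where the $w_t$ are independent standard Gaussian vectors. The cost matrices are known, but the dynamics $\theta_t:=(A_t,B_t)$ are not.

For constant dynamics, the optimal regret is of order $\sqrt T$ [1, 14, 19]. It becomes polylogarithmic when the input matrix is known [6], because the noise then supplies all the excitation the learner needs. For changing dynamics, Luo, Gupta and Kolar [13] found the optimal rate as a function of the joint variation of $\theta_t$.

Their result leaves two questions. First, must the learner pay for new exploration whenever the system changes, even if its actuators stay the same? Second, must it be handed stabilizing controllers for a system that it does not know? We answer no to the first question and determine the price of each kind of change. We answer no to the second for systems that vary slowly on average.

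**High-level idea.** SplitLQ tracks the two matrices separately. It tracks $B_t$ with random bursts of probing inputs. The statistic computed from a burst is unbiased whatever $A_t$ does, so changes in $A_t$ do not trigger exploration. It tracks $A_t$ passively, by aggregating regression algorithms started at every step as sleeping experts. The regression loss is exp-concave, so each restart has only a logarithmic price. The two estimates are then plugged into the Riccati equation.

**Comparisons.** Table 1 uses the measures defined in Section 2, with $V:=V_A+V_B$ and $S:=S_A+S_B$. Our rates are never worse than those of [13], and are polynomially better when the drift is mostly in $A_t$. For example, let $B$ be fixed but unknown. If $A_t$ jumps $\sqrt T$ times, the bound falls from $T^{3/4}$ to $\sqrt T$. If $V_A=T^{1/4}$, it falls from $T^{7/10}$ to $\sqrt T$. In both cases we recover the stationary rate.

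| Algorithm | Gradual drift | Abrupt changes | Unknown budgets | No given stabilizer |
|---|---|---|---|---|
| Luo et al. [13] | $\sqrt T+T^{3/5}V^{2/5}$ | $\sqrt{ST}$ | ✓ | ✗ |
| SplitLQ | $T^{1/3}V_A^{2/3}+\sqrt T+T^{3/5}V_B^{2/5}$ | $S_A+\sqrt{S_BT}$ | ✓ | ✓ under (5) |
| SplitLQ, fixed known $B$ | $1+T^{1/3}V_A^{2/3}$ | $S_A$ | ✓ | ✓ under (5) |

*Table 1: Dynamic regret up to logarithmic factors. Theorem 5.6 matches the last two rows.*

**Other related works.** Minasyan et al. [16] control unknown time-varying systems with adversarial convex costs. Their adaptive regret bounds contain a $T^{2/3}$ term and a term measuring the variability of the system. In [3] and [8] the dynamics are known, and the comparator or the noise law drifts. The boundary between logarithmic and square-root regret for stationary structured systems is studied in [12]. Stabilizing slowly varying systems is a classical topic [15], revisited with online learning tools in [21]. These two works give stability guarantees rather than regret bounds.

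Aggregating restarted learners under an exp-concave loss is due to Hazan and Seshadhri [10]. It gives a cumulative squared tracking error of order $T^{1/3}V^{2/3}$ for noisy sequences [4] and for transition kernels driven by external noise [17]. We use this technique for $A_t$. Random tests at several scales come from [2] and also appear in [13, 20].

**Contributions.**

- We give an algorithm whose regret separates the drift of $A_t$ from the drift of $B_t$, with no knowledge of either (Theorem 5.1).
- We remove the need for given stabilizing controllers when the system varies slowly on average (Theorem 5.5). Some condition of this kind is necessary (Proposition 5.7).
- We prove a matching lower bound for every value of the four budgets (Theorem 5.6).

**Notations.** We write $[T]:=\{1,\dots,T\}$, $d:=d_x+d_u$ and $L:=\log T$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|x\|_P^2:=x^\top Px$. For $\theta=(A,B)$ and $z=(x,u)$, we write $\theta z:=Ax+Bu$.

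## 2 General framework: non-stationary linear quadratic control

**Stationary control.** Fix a known $\kappa\ge1$ with $I\preceq Q,R\preceq\kappa I$. We use the following standard facts [5]. If $\theta=(A,B)$ is stabilizable, the least noiseless infinite-horizon cost from $x$ is $\|x\|^2_{P(\theta)}$, where $P(\theta)\succeq I$ solves the Riccati equation. Writing $P=P(\theta)$, the optimal gain is $K(\theta):=-(R+B^\top PB)^{-1}B^\top PA$, and for all $x,u$,
$$c(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-K(\theta)x\|^2_{R+B^\top PB}.\tag{2}$$

**Online control.** The sequence $(\theta_t)$ is fixed in advance and takes values in
$$\Theta:=\{\theta\text{ stabilizable}:\ \|\theta\|\le\kappa,\ P(\theta)\preceq\kappa I\}.$$
Set $P_t:=P(\theta_t)$ and $K_t:=K(\theta_t)$. Let $\mathrm{OPT}$ be the least expected total cost of a causal controller that knows the whole sequence $(\theta_t)$. The dynamic regret is
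$$\mathrm{Reg}_T:=\mathbb E\sum_{t=1}^Tc(x_t,u_t)-\mathrm{OPT}.$$

**Non-stationarity measures.** Let
$$V_A:=\sum_{t<T}\|A_{t+1}-A_t\|,\qquad S_A:=1+\sum_{t<T}\mathbf 1\{A_{t+1}\ne A_t\},$$
and define $V_B,S_B$ in the same way. Our rates are
$$\Phi_A:=\min\{S_A,\ 1+T^{1/3}V_A^{2/3}\},\qquad \Phi_B:=\min\{\sqrt{S_BT},\ \sqrt T+T^{3/5}V_B^{2/5}\}.\tag{3}$$
We also write $\Delta_t:=\|\theta_{t+1}-\theta_t\|$. The variation of a sequence on an interval is the sum of the norms of its increments inside that interval.

**Stability hypotheses.** A *stabilizer* with constants $C_0\ge1$ and $\rho\in(0,1)$ is a causal controller with the following property. When started at any step $s$, from any state, and under any disturbances $(w_q)$, it ensures for all $t\ge s$ that
$$\|u_t\|\le C_0\|x_t\|,\qquad \|x_t\|\le C_0\Big(\rho^{t-s}\|x_s\|+\max_{s\le q<t}\|w_q\|\Big).\tag{4}$$
We need one of two hypotheses.

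- **(H1)** The learner is given a stabilizer and its constants. This covers the setting of [13], where the learner receives bounded gains that make the closed loop exponentially stable.
- **(H2)** The learner is given no controller, but for all $a\le b$,
$$\sum_{t=a}^{b-1}\Delta_t\le2\kappa+\varepsilon_0(b-a).\tag{5}$$

The constant $\varepsilon_0$ is defined in Appendix G. It is inverse polynomial in $d$ and $\kappa$, and independent of $T$. Hence (H2) allows a total variation linear in $T$. It also allows arbitrary jumps within $\Theta$ spaced $2\kappa/\varepsilon_0$ steps apart.

Throughout, $C$ denotes a quantity bounded by a polynomial in $d,\kappa,C_0$ and $(1-\rho)^{-1}$. It may change from line to line.

**Outline.** Section 3 explains the two rates and reduces the regret to an input error. Section 4 describes SplitLQ, and Section 5 states its guarantees. The appendices contain the proofs.

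## 3 Main idea

**A learner who knows the budgets.** The following informal calculation explains the rates. Suppose $A_t$ is estimated on windows of length $n$, with $B_t$ known. The noise excites every state direction, so the squared error is about $1/n+(nV_A/T)^2$. The best $n$ gives $(V_A/T)^{2/3}$ per step.

Estimating $B_t$ requires probes. Probing on a fraction $p$ of the steps costs about $p+1/(pn)+(nV_B/T)^2$ per step. The best $p$ and $n$ give $(V_B/T)^{2/5}$.

**Two trackers for two time scales.** The two optimal windows differ, and neither is known. A method that restarts its exploration after every detected change pays the second price for both matrices. We therefore let only evidence about $B_t$ set the probing rate. The window for $A_t$ is selected by expert aggregation, which needs no probes.

**Regret decomposition.** Both trackers affect the regret through
$$D:=\sum_{t=1}^T\|u_t-K_tx_t\|^2 .$$

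**Lemma 3.1.** *Suppose a stabilizer exists. Every learner with $\max_{t\le T+1}\mathbb E\|x_t\|^2\le m$ satisfies*
$$\mathrm{Reg}_T\le C\,\mathbb E[D]+C(1+m)(1+V_A+V_B).$$

The proof is in Appendix B. It remains to keep the state bounded and to make $D$ small.

## 4 SplitLQ Algorithm

### 4.1 Control scheme

Define $\mathcal K(\theta):=K(\theta)$ if $\theta$ is stabilizable and $P(\theta)\preceq2\kappa I$, and $\mathcal K(\theta):=0$ otherwise. Set
$$W_0:=\sqrt d+\sqrt{8L},\quad W:=W_0+\kappa\sqrt d,\quad X:=8\kappa^{3/2}C_0W,\quad H:=4\kappa^{3/2}C_0^2X .$$
Note that $H^2\le CL$. As in [13], the stabilizer takes over when the state becomes large.

> **Algorithm 1: SplitLQ.** Start in nominal mode. For $t=1,\dots,T$:
>
> 1. If the mode is nominal and $\|x_t\|>X$, switch to safe mode and start a fresh copy of the stabilizer. If the mode is safe and $\|x_t\|\le2C_0W$, switch to nominal mode.
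> 2. Obtain $\hat A_t$ from Subsection 4.2 and $\hat B_t$ from Subsection 4.3.
> 3. In nominal mode, set $\bar u_t:=\mathcal K(\hat A_t,\hat B_t)x_t$. In safe mode, let $\bar u_t$ be the stabilizer's input.
> 4. Start new tests as in Subsection 4.3. If any test is running, draw $\xi_t$ uniformly from $\{-1,1\}^{d_u}$. Otherwise set $\xi_t:=0$.
> 5. Play $u_t:=\bar u_t+\xi_t$, observe $x_{t+1}$, and update both trackers.

The stabilizer regards $\bar u_t$ as the input and $w_t+B_t\xi_t$ as the disturbance. If $B_t$ is revealed before step $t$, we set $\hat B_t:=B_t$ and run no tests.

### 4.2 Building an estimator of $A_t$

On the ball $\{\|A\|\le\kappa\}$, define the loss
$$f_t(A):=\|x_{t+1}-\hat B_tu_t-Ax_t\|^2 .$$
We run the sleeping expert forecaster of Appendix A on these losses, with exp-concavity parameter $\alpha:=1/(18\kappa^2H^2)$ and gradient bound $6\kappa H^2$.

One copy of the forecaster handles the odd steps and another the even steps. The estimate $\hat A_t$ is the prediction of the copy in charge of step $t$. It uses only losses up to step $t-2$, so it is fixed before $w_{t-1}$ is drawn. This delay lets us turn prediction error into parameter error.

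### 4.3 Building an estimator of $B_t$

At a probing step, $Y_t:=x_{t+1}\xi_t^\top$ has conditional mean $B_t$. Indeed, $\xi_t$ is centered, has identity covariance, and is independent of $(x_t,\bar u_t,w_t)$. Set
$$\Lambda:=8d^2H^2\log(2d^2T^3),\qquad r_k:=\sqrt{\Lambda/k}.$$

> **Algorithm 2: Tracking $B_t$.** Start epoch $n=1$ with $\hat B=0$. Throughout epoch $n$, output $\hat B_t:=\hat B$ and set $p_n:=\sqrt{n/T}$.
>
> 1. At each step $t$, for each $k\in\{1,2,4,\dots\}$ with $k\le1/p_n$, start test $(t,k)$ independently with probability $p_n/k$. It runs during steps $t,\dots,t+k-1$.
> 2. When test $(t,k)$ finishes, compute $\bar Y:=\frac1k\sum_{q=t}^{t+k-1}Y_q$. The test raises an alarm if $\|\bar Y-\hat B\|>6r_k$.
> 3. If some test raises an alarm, pick one such test and replace $\hat B$ by the projection of its $\bar Y$ on $\{\|B\|\le\kappa\}$. Cancel all running tests. Epoch $n+1$ begins at the next step.

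Letting the testing rate grow with the number of alarms follows [2].

**Remark 4.1.** Given a stabilizer, each step solves one Riccati equation and updates at most $t$ regression experts. The algorithm never uses $V_A,V_B,S_A$ or $S_B$.

## 5 Regret analysis

**Theorem 5.1 (Main result).** *Under (H1), SplitLQ satisfies*
$$\mathrm{Reg}_T\le C\big(L^3\,\Phi_A+L^5\,\Phi_B\big).$$
*If $B_t$ is revealed before each step $t$, then $\mathrm{Reg}_T\le C(L^3\Phi_A+LV_B)$.*

The proof, in Appendix F, combines Lemma 3.1 with the next three propositions.

### 5.1 Tracking analysis

The *truncated run* is the run of SplitLQ in which each $w_t$ is replaced by $w_t\mathbf 1\{\|w_t\|\le W_0\}$. We write $\tilde{\mathbb E}$ for expectation in that run. Let $\mathcal N$ be the number of probing steps, and let
$$\mathcal E_A:=\sum_t\|\hat A_t-A_t\|^2,\qquad\mathcal E_B:=\sum_t\|\hat B_t-B_t\|^2 .$$

**Proposition 5.2 (Control error).** *In the truncated run, $D\le CL(\mathcal E_A+\mathcal E_B+V_A+V_B)+C\mathcal N$.*

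**Proposition 5.3 (State matrix).** $\tilde{\mathbb E}[\mathcal E_A]\le CL^2\Phi_A+CL\,\tilde{\mathbb E}[\mathcal E_B]$.

**Proposition 5.4 (Input matrix).** *Algorithm 2 satisfies $\tilde{\mathbb E}[\mathcal E_B+\mathcal N]\le CL^3\Phi_B$.*

Errors pass in one direction only. The error on $B_t$ enters the bound for $A_t$, while the drift of $A_t$ is absent from the bound for $B_t$.

### 5.2 Stabilizer analysis

**Theorem 5.5 (No given stabilizer).** *There is a controller, depending only on $Q,R,\kappa$ and the dimensions, that is a stabilizer for every sequence satisfying (H2). Its constants are $\rho=e^{-1/(8\kappa)}$ and $C_0\le\exp(\mathrm{poly}(d,\kappa))$. Hence Theorem 5.1 also holds under (H2).*

The controller keeps a model until an observed transition contradicts it. It then solves a feasibility problem over $\Theta$. This problem is not convex, but its size is independent of $T$. Appendix G gives the construction and the proof.

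### 5.3 Lower bounds

**Theorem 5.6 (Optimality).** *Let $d_x=d_u=1$, $Q=R=1$ and $\kappa=2$. Fix budgets $V_A,V_B\ge0$ and $S_A,S_B\in[T]$, and define $\Phi_A,\Phi_B$ from them by (3). There is an absolute constant $c_0>0$ such that every learner has:*

1. *$\mathrm{Reg}_T\ge c_0\Phi_A$ on some sequence within the budgets whose input matrix is constant and known;*
2. *$\mathrm{Reg}_T\ge c_0\Phi_B$ on some sequence within the budgets whose state matrix is constant and known.*

*These sequences satisfy (H2), and the zero input is a stabilizer for them.*

Thus the minimax regret is $\tilde\Theta(\Phi_A+\Phi_B)$, and it is $\tilde\Theta(\Phi_A)$ when $B$ is fixed and known. Part 2 has the order of the lower bound in [13] and uses a weak actuator of unknown sign, as in [6]. Appendix H proves both parts with one argument.

**Proposition 5.7.** *Let $d_x=d_u=1$, $Q=R=1$, $\kappa=5$ and $T\ge8$. If neither (H1) nor (H2) is assumed, every learner has $\mathrm{Reg}_T\ge T^2-5T$ on some sequence with known $B_t=1$ and $V_A=O(\log T)$.*

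## 6 Conclusion, discussion, and future work

We determined the minimax regret of non-stationary linear quadratic control in terms of the drift of each matrix, up to logarithmic factors. Drift in the state matrix costs as much as passively tracking a noisy signal. Only drift in the input matrix calls for renewed exploration.

Our bounds hold in expectation against an oblivious sequence, and we did not optimize their dependence on the dimension. Under (H2) the constant is exponential. Some exponential cost is unavoidable in black-box control, even for a fixed system [7], but ours multiplies the rate. This raises a question: *can the cost of stabilizing a drifting system be confined to a lower-order term by a polynomial-time algorithm?*

## A Sleeping experts with exp-concave losses

Consider at most $T$ losses $f_t$ on a compact convex subset of $\mathbb R^p$ of diameter $D_0$. Assume that they are $\alpha$-exp-concave and that their gradients have norm at most $G$. We use one published result: over its first $n$ rounds, Online Newton Step has regret $O((\alpha^{-1}+GD_0)\,p\log(1+n))$ against every fixed point of the set [9].

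Expert $s$ sleeps before round $s$. From round $s$ on, it runs Online Newton Step and predicts $a_{t,s}$. The forecaster predicts
$$\hat a_t:=\frac{\sum_{s\le t}\omega_{t,s}a_{t,s}}{\sum_{s\le t}\omega_{t,s}},\qquad\omega_{t,s}:=\exp\Big(\alpha\sum_{q=s}^{t-1}\big(f_q(\hat a_q)-f_q(a_{q,s})\big)\Big).$$

**Lemma A.1** (after [10]). *On every interval, the forecaster's regret against any fixed point is $O((\alpha^{-1}+GD_0)\,pL)$.*

*Proof.* Concavity of $e^{-\alpha f_t}$ gives $\sum_{s\le t}\omega_{t+1,s}\le\sum_{s\le t}\omega_{t,s}$. Each new expert adds weight $1$, so every weight is at most $T$. The regret against expert $s$ on $[s,t]$ is therefore at most $L/\alpha$. Adding that expert's own regret proves the claim. ∎

## B Auxiliary lemmas

**Lemma B.1.** *Let a finite sequence have variation $V$ and $S$ constant pieces. For any $v>0$, its indices can be split into at most $\min\{S,1+V/v\}$ intervals, each with variation at most $v$.*

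*Proof.* The constant pieces give one such partition. For the other, extend each interval as far as possible. Every interval but the last, together with the increment that follows it, uses more than $v$ of the variation. ∎

The next lemma is a simple form of the perturbation bounds in [14, 19].

**Lemma B.2.** *Let $\theta\in\Theta$, $P:=P(\theta)$ and $z:=(x,K(\theta)x)$. Then $\|z\|^2\le c(z)\le\|x\|_P^2$, and:*

1. *If $\|y-\theta z\|\le\delta\|z\|$ with $\delta\le1$, then $\|y\|_P^2\le\|x\|_P^2-(1-3\kappa\delta)\,c(z)$.*
2. *For every $\theta'$, $\|\mathcal K(\theta')-K(\theta)\|\le C\|\theta'-\theta\|$ and $\|(x,\mathcal K(\theta')x)\|\le\sqrt{2\kappa}\,\|x\|$.*
3. *For every $\theta'\in\Theta$, $\|P(\theta')-P\|\le C\|\theta'-\theta\|$.*

*Proof.* By (2), $\|\theta z\|_P^2=\|x\|_P^2-c(z)$. This gives the first claim and $\|\theta z\|_P\le\sqrt\kappa\|z\|$. Squaring $\|y\|_P\le\|\theta z\|_P+\sqrt\kappa\delta\|z\|$ proves part 1. So far we have used only $P\preceq\kappa I$. The same statements thus hold with $2\kappa$ in place of $\kappa$ whenever $P\preceq 2\kappa I$, which proves the second bound of part 2.

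Suppose $\delta:=\|\theta'-\theta\|\le1/(12\kappa)$. Sum part 1 along the noiseless trajectory of $\theta'$ under the gain $K(\theta)$. The total cost is finite, so $\theta'$ is stabilizable and
$$P(\theta')\preceq P/(1-3\kappa\delta)\preceq2\kappa I .$$
Exchanging the roles of the two systems gives $P\preceq P(\theta')/(1-6\kappa\delta)$. Hence $\|P(\theta')-P\|\le C\delta$.

Since $R+B^\top PB\succeq I$, the formula for $K$ is $C$-Lipschitz in $(A,B,P)$ over the bounded range involved. This proves parts 2 and 3 for small $\delta$. For $\delta>1/(12\kappa)$, they follow from the boundedness of the gains and of $P$ on $\Theta$. ∎

**Lemma B.3.** *Suppose $\|w_t+B_t\xi_t\|\le\lambda W$ for all $t$, with $\lambda\ge1$. Then all states and inputs of SplitLQ have norm at most $\lambda H$. In the truncated run this holds with $\lambda=1$, and each safe period lasts at most $C$ steps.*

*Proof.* At a nominal step, $\|x_t\|\le X$. Lemma B.2 then gives
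$$\|x_{t+1}\|\le\kappa\sqrt{2\kappa}X+\lambda W\le2\lambda\kappa^{3/2}X .$$
By (4), every state produced during a safe period has norm at most $3\lambda C_0\kappa^{3/2}X$. The input bounds follow from Lemma B.2, (4) and $\|\xi_t\|\le\sqrt d$.

In the truncated run, $\|w_t+B_t\xi_t\|\le W_0+\kappa\sqrt d=W$. By (4), a safe period started at $s$ has ended once $2\kappa^{3/2}X\rho^{t-s}\le W$. This holds as soon as $t-s\ge\log(16\kappa^3C_0)/(1-\rho)$. ∎

**The benchmark.** Let $\Pi_{T+1}:=0$, and let $\|x\|_{\Pi_t}^2$ be the least noiseless cost of steps $t,\dots,T$ from state $x$. Put $G_t:=R+B_t^\top\Pi_{t+1}B_t$ and $K_t^\star:=-G_t^{-1}B_t^\top\Pi_{t+1}A_t$. Dynamic programming gives
$$c(x,u)+\|A_tx+B_tu\|^2_{\Pi_{t+1}}=\|x\|_{\Pi_t}^2+\|u-K_t^\star x\|_{G_t}^2 .\tag{6}$$
Summing in expectation shows that the inputs $u_t=K_t^\star x_t$ attain $\mathrm{OPT}$, and that every learner of finite expected cost has
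$$\mathrm{Reg}_T=\sum_t\mathbb E\|u_t-K_t^\star x_t\|_{G_t}^2 .\tag{7}$$

**Proof of Lemma 3.1.** Set $P_{T+1}:=0$. Summing (2) in expectation gives, for any controller of finite expected cost,
$$\mathbb E\sum_tc(x_t,u_t)=\sum_t\operatorname{tr}P_t+\sum_t\mathbb E\|u_t-K_tx_t\|^2_{R+B_t^\top P_tB_t}+\sum_t\mathbb E\big[x_{t+1}^\top(P_{t+1}-P_t)x_{t+1}\big].$$
By Lemma B.2, the last sum is at most $C(1+V_A+V_B)\max_t\mathbb E\|x_t\|^2$ in absolute value. Apply the identity to the learner and to the benchmark, and subtract. The benchmark's middle sum is nonnegative, so it suffices to show that its states satisfy $\mathbb E\|x_t\|^2\le C$.

Running the stabilizer without noise shows that $I\preceq\Pi_t\preceq C_1I$ for $t\le T$, where $C_1:=\kappa(1+C_0^2)C_0^2/(1-\rho^2)$. By (6), the benchmark's moments $m_t:=\mathbb E\|x_t\|_{\Pi_t}^2$ satisfy
$$m_{t+1}\le(1-1/C_1)m_t+dC_1 .$$
Hence $\mathbb E\|x_t\|^2\le dC_1^2$ for $t\le T$. Since $K_T^\star=0$, also $\mathbb E\|x_{T+1}\|^2\le C$. ∎

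## C Proof of Prop. 5.2: control error

Let $\delta_t:=\|(\hat A_t,\hat B_t)-\theta_t\|$, so that $\sum_t\delta_t^2=\mathcal E_A+\mathcal E_B$. By Lemma B.2, a nominal step contributes at most $CX^2\delta_t^2+2\|\xi_t\|^2$ to $D$. By Lemma B.3, a whole safe period contributes at most $CH^2$. It remains to count the safe periods.

Let $U_t:=\|x_t\|_{P_t}\ge\|x_t\|$. By (2), $\|(A_t+B_tK_t)x_t\|_{P_t}\le(1-\frac1{2\kappa})U_t$. At a nominal step $t<T$, Lemma B.2 therefore gives
$$U_{t+1}\le(1+C\Delta_t)\Big[\Big(1-\frac1{2\kappa}+C\delta_t\Big)U_t+\sqrt\kappa\,W\Big].$$
So there is a $c_1>0$, with $1/c_1\le C$, such that $\max\{\delta_t,\Delta_t\}\le c_1$ implies
$$U_{t+1}\le\Big(1-\frac1{4\kappa}\Big)U_t+2\sqrt\kappa\,W .$$
Call such a step *calm*. Since $X/(4\kappa)\ge2\sqrt\kappa W$, a calm nominal step preserves the inequality $U_t\le X$.

Every nominal period starts with $U_t\le2\sqrt\kappa C_0W\le X$. Each safe period is thus preceded by a nominal period containing a step that is not calm. The number of such steps is at most $c_1^{-2}\sum_t\delta_t^2+c_1^{-1}\sum_t\Delta_t$. The claim follows from $X^2\le H^2\le CL$. ∎

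## D Proof of Prop. 5.3: tracking $A_t$

In this section $w_t$ denotes the truncated noise. A standard Gaussian vector in $\mathbb R^{d_x}$ has norm above $W_0$ with probability at most $T^{-4}$. By symmetry, the truncated noise is centered. By Cauchy–Schwarz, its covariance is at least $(1-\sqrt3\,T^{-2})I\succeq I/2$.

By Lemma B.3, the residual in $f_t(A)$ has norm at most $3\kappa H$ on the ball. So $f_t$ is $\alpha$-exp-concave there, with gradient norm at most $6\kappa H^2$.

Let $(\bar A_t)$ be a deterministic sequence in the ball with $m$ constant pieces. Applying Lemma A.1 to each piece and each parity gives
$$\sum_tf_t(\hat A_t)\le\sum_tf_t(\bar A_t)+CmL^2 .\tag{8}$$

Put $e_t:=(B_t-\hat B_t)u_t$. For any bounded $A$ determined before $w_t$ is drawn,
$$\tilde{\mathbb E}f_t(A)=\tilde{\mathbb E}\|(A_t-A)x_t+e_t\|^2+\tilde{\mathbb E}\|w_t\|^2 .$$
Take expectations in (8) and use $\frac12\|a\|^2-\|e\|^2\le\|a+e\|^2\le2\|a\|^2+2\|e\|^2$. This yields
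$$\frac12\sum_t\tilde{\mathbb E}\|(A_t-\hat A_t)x_t\|^2\le2H^2\sum_t\|A_t-\bar A_t\|^2+3H^2\,\tilde{\mathbb E}[\mathcal E_B]+CmL^2 .$$

For $t\ge2$, both $\hat A_t$ and $x_t-w_{t-1}$ are determined before $w_{t-1}$ is drawn. Therefore
$$\tilde{\mathbb E}\|(A_t-\hat A_t)x_t\|^2\ge\tilde{\mathbb E}\|(A_t-\hat A_t)w_{t-1}\|^2\ge\tfrac12\,\tilde{\mathbb E}\|A_t-\hat A_t\|^2 .$$
The first step contributes at most $4\kappa^2$ to $\mathcal E_A$. We obtain
$$\tilde{\mathbb E}[\mathcal E_A]\le CL^2\Big(m+\sum_t\|A_t-\bar A_t\|^2\Big)+CL\,\tilde{\mathbb E}[\mathcal E_B].$$

Choosing $\bar A_t=A_t$ makes the bracket equal to $S_A$. If $V_A>0$, we may instead apply Lemma B.1 with $v=(V_A/T)^{1/3}$ and freeze $A_t$ on each interval. The bracket is then at most $1+2T^{1/3}V_A^{2/3}$. ∎

## E Proof of Prop. 5.4: tracking $B_t$

We work in the truncated run. Let $N\le T$ be the number of epochs that begin in $[T]$, and set $B_t:=B_T$ for $t>T$. Note that $\kappa^2\le\Lambda\le CL^2$.

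**Concentration.** The matrices $(Y_t-B_t)\mathbf 1\{\xi_t\ne0\}$ are martingale differences with entries bounded by $2H$. Apply Azuma's inequality to each entry on each interval of $[T]$. By a union bound, there is an event $\mathcal G$ of probability at least $1-1/T$ on which every completed test $(t,k)$ satisfies
$$\Big\|\bar Y-\frac1k\sum_{q=t}^{t+k-1}B_q\Big\|\le r_k.\tag{9}$$

**Number of epochs.** Work on $\mathcal G$ and suppose $N\ge2$. Consider the $\lfloor N/2\rfloor$ alarms that end the epochs $n$ with $N/2\le n<N$. Their tests have $k\le1/p_n$, so
$$r_k\ge v:=(N/(2T))^{1/4}.$$
Partition $[T]$ by applying Lemma B.1 to $(B_t)$ with this $v$. Fix one interval $J$, and let $B_J$ be the first value of $B_t$ on it.

Among the alarms under consideration that occur in $J$, all but the first come from tests contained in $J$, because an alarm cancels every running test. For each of these, (9) gives $\|\bar Y-B_J\|\le r_k+v\le2r_k$. The old estimate was thus at distance more than $4r_k\ge4v$ from $B_J$. The new one is at distance at most $2r_k$, since projection is nonexpansive.

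Each of these alarms therefore halves the distance to $B_J$. That distance starts at no more than $2\kappa$ and exceeds $4v$ before each of them. So $J$ contains at most $CL$ of the alarms, and
$$N\le CL\min\{S_B,\ 1+V_B(T/N)^{1/4}\}.$$
Solving for $N$ gives $N\le CL\min\{S_B,1+T^{1/5}V_B^{4/5}\}$, which also holds when $N=1$. Outside $\mathcal G$ we have $\sqrt{NT}\le T$. Hence
$$\tilde{\mathbb E}\sqrt{NT}\le C\sqrt L\,\Phi_B .\tag{10}$$

**Number of probes.** At a step of epoch $n$, the tests started have total expected length at most $CLp_n$. Thus $\tilde{\mathbb E}[\mathcal N]\le CL\,\tilde{\mathbb E}\sqrt{NT}$.

**Estimation error.** For a step $t$ of epoch $n$, let $h_t:=\|\hat B_t-B_t\|$. Let $k_t$ be the least power of two with $9r_{k_t}\le h_t$, or $\infty$ if $h_t=0$. Since $h_t\le2\kappa<9r_1$, we have $k_t\ge2$. Minimality then gives
$$h_t^2\le162\,\Lambda/k_t.\tag{11}$$
We distinguish three types of step.

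*Type 1: $k_t>1/p_n$.* By (11), these steps contribute at most $162\Lambda Tp_N=162\Lambda\sqrt{NT}$ to $\mathcal E_B$.

*Type 2: $k_t\le1/p_n$, and the variation of $B$ on $[t,t+k_t-1]$ exceeds $r_{k_t}$.* Fix $k$. Each increment of $B$ lies in at most $k$ windows of length $k$. So at most $\min\{T,kV_B/r_k,kS_B\}$ steps of this type have $k_t=k$. By (11), they contribute at most
$$162\min\{\Lambda T/k,\ V_B\sqrt{\Lambda k},\ \Lambda S_B\}\le162\Lambda\min\{T^{1/3}V_B^{2/3},S_B\}\le C\Lambda\Phi_B .$$
The first inequality uses $\min\{a,b\}\le a^{1/3}b^{2/3}$. The second uses $V_B\le2\kappa T$ and $S_B\le T$. Summing over the powers of two $k\le\sqrt T$ gives $CL\Lambda\Phi_B$.

*Type 3: all other steps.* Call such a step a *hit* if test $(t,k_t)$ is started. On $\mathcal G$, if this test completes, then $\|\bar Y-B_t\|\le2r_{k_t}$. It follows that $\|\bar Y-\hat B\|\ge7r_{k_t}$, so it raises an alarm. If it does not complete, the epoch or the horizon has ended earlier. Hence, on $\mathcal G$, at most $1/p_n$ steps of epoch $n$ follow its first hit. They contribute at most $4\kappa^2/p_n$.

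Let $I_{t,n}$ indicate that $t$ is a type 3 step of epoch $n$ with no earlier hit in that epoch. Both $I_{t,n}$ and $k_t$ are determined before the tests of step $t$ are drawn. An epoch has at most one first hit, so
$$\tilde{\mathbb E}\sum_tI_{t,n}\frac{p_n}{k_t}\le\tilde{\mathbb E}\,\mathbf 1\{N\ge n\}.$$
By (11), $\tilde{\mathbb E}\sum_tI_{t,n}h_t^2\le162\Lambda\,\tilde{\mathbb E}[\mathbf 1\{N\ge n\}]/p_n$. Now sum over $n$, using $\sum_{n\le N}1/p_n\le2\sqrt{NT}$. The complement of $\mathcal G$ adds at most $4\kappa^2$ in expectation. Type 3 steps therefore contribute at most $C\Lambda\,\tilde{\mathbb E}\sqrt{NT}$.

Adding the three types and the probes, and using (10), proves the proposition. ∎

## F Proof of Thm. 5.1: Main result

Couple the true and truncated runs by using the same random variables. They agree except on an event of probability at most $T^{-3}$.

Let $\lambda:=\max\{1,\max_t\|w_t\|/W_0\}$. Gaussian concentration gives $\mathbb E\lambda^4\le C$. By Lemma B.3, the true run has $\mathbb E\|x_t\|^2\le CL$ and $D\le CTL\lambda^2$. By Cauchy–Schwarz,
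$$\mathbb E[D]\le\tilde{\mathbb E}[D]+CTL\cdot T^{-3/2}\le\tilde{\mathbb E}[D]+CL .$$
Lemma 3.1 and Propositions 5.2 and 5.3 now give
$$\mathrm{Reg}_T\le CL^3\Phi_A+CL^2\,\tilde{\mathbb E}[\mathcal E_B+\mathcal N]+CL(V_A+V_B).$$
Since $V_A\le2\kappa S_A\le2\kappa T$, we have $V_A\le C\Phi_A$. Likewise $V_B\le C\Phi_B$. Proposition 5.4 then gives the first claim. When $B_t$ is revealed, $\mathcal E_B=\mathcal N=0$, which gives the second. ∎

## G Proof of Thm. 5.5: stabilizer analysis

Controlling with a model consistent with the data follows [11, 21]. The bound on the list length below is the determinant argument used for the eluder dimension of linear classes [18].

**Construction.** Let $\gamma:=1/(6\kappa)$. Let $n_0$ be the least positive integer $n$ with
$$2^n>\big(1+16n(\kappa^2+n)/\gamma^2\big)^d,$$
so that $n_0=O(d\log(2d\kappa))$. Set
$$\eta:=\frac{\gamma}{4\sqrt{\kappa^2+n_0}},\qquad g:=3\kappa^{3/2},\qquad\varepsilon_0:=\frac{\eta}{32\kappa n_0\log g}.$$

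A model $\theta$ *fits* a pair $(z,y)$ if $\|y-\theta z\|\le\eta\|z\|$. The controller holds a model $\hat\theta\in\Theta$ and a list of pairs, initially empty. At step $t$ it plays $u_t=K(\hat\theta)x_t$, and we write $z_t:=(x_t,u_t)$. In particular $\|u_t\|\le\sqrt\kappa\|x_t\|$.

The step is a *failure* if $\|x_{t+1}-\hat\theta z_t\|>\gamma\|z_t\|$. After a failure, the controller appends $(z_t,x_{t+1})$ to the list and selects a model in $\Theta$ that fits the whole list. If there is none, it empties the list and keeps its model. The set $\Theta$ is compact by the proof of Lemma B.2, so models can be selected in lexicographic order.

**No model fits a list of $n_0$ pairs.** Suppose $\theta^\circ\in\Theta$ fits such a list $(z_i,y_i)_{i\le n_0}$. A failure with $z_i=0$ has $y_i\ne0$ and is fitted by no model. We may therefore rescale each pair so that $\|z_i\|=1$.

Let $\hat\theta_i$ be the model that failed on pair $i$, and put $E_i:=\hat\theta_i-\theta^\circ$. That model fitted all earlier pairs. Hence $\|E_iz_j\|\le2\eta$ for $j<i$, while $\|E_iz_i\|>\gamma-\eta\ge\gamma/2$. With $\Gamma_i:=\eta^2I+\sum_{j<i}z_jz_j^\top$,
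$$\|E_i\Gamma_i^{1/2}\|^2\le4\eta^2(\kappa^2+n_0)=\gamma^2/4 .$$
It follows that $z_i^\top\Gamma_i^{-1}z_i\ge1$, and so $\det\Gamma_{i+1}\ge2\det\Gamma_i$. Thus $2^{n_0}\le(1+n_0/\eta^2)^d$, contradicting the choice of $n_0$.

**Counting failures.** Call step $q$ *quiet* if $\|w_q\|\le\frac\eta2\|x_q\|$. Suppose that steps $a,\dots,t-1$ are all quiet. By Lemma B.1 and (5), they split into at most
$$1+\frac2\eta\big(2\kappa+\varepsilon_0(t-a)\big)$$
intervals on which $\theta_q$ has variation at most $\eta/2$.

The first true parameter of such an interval fits every pair observed in it. So the list is emptied at most once during the interval. By the previous paragraph, the interval contains at most $2n_0$ failures.

**Decay of the state.** Let $U_q:=\|x_q\|_{P(\hat\theta)}$, where $\hat\theta$ is the model held at step $q$. If $q$ is not a failure, Lemma B.2 with $\delta=\gamma$ gives $U_{q+1}\le e^{-1/(4\kappa)}U_q$.

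If $q$ is a quiet failure, then $\|x_{q+1}\|\le\kappa\|z_q\|+\|x_q\|\le2\kappa U_q$. Hence $U_{q+1}\le2\kappa^{3/2}U_q\le g\,e^{-1/(4\kappa)}U_q$. Multiplying these bounds and using the value of $\varepsilon_0$ gives
$$\|x_t\|\le C_2\,e^{-(t-a)/(8\kappa)}\|x_a\|,\qquad C_2:=\sqrt\kappa\,g^{2n_0(1+4\kappa/\eta)} .$$

Now let the controller start at step $s$. If all of $s,\dots,t-1$ are quiet, take $a=s$. Otherwise let $a-1$ be the last of these steps that is not quiet. Then $\|x_{a-1}\|<2\|w_{a-1}\|/\eta$, so
$$\|x_a\|\le(1+2\kappa^{3/2}/\eta)\|w_{a-1}\| .$$
In both cases (4) holds with $C_0:=C_2(1+2\kappa^{3/2}/\eta)$ and $\rho=e^{-1/(8\kappa)}$. ∎

## H Proofs of the lower bounds

### H.1 Proof of Thm. 5.6

Fix an integer $1\le M\le T-2$. Split $[T]$ into $M$ consecutive blocks, each containing at least $T/(6M)$ steps of $\{2,\dots,T-1\}$. Give each block an independent uniform sign, and let $s_t$ be the sign at step $t$. Consider two families:

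- **Family A:** $A_t=s_t\epsilon$ and $B_t=1$, with $\epsilon^2=M/(12T)$.
- **Family B:** $A_t=1/2$ and $B_t=s_t\epsilon$, with $\epsilon^4=M/(32T)$.

In both families $\epsilon\le1/2$ and $|A_t|\le1/2$. So the zero input is a stabilizer, $\theta_t\in\Theta$, and $\mathrm{OPT}\le2T$.

**The benchmark gain.** The recursion
$$\Pi_t=1+\frac{A_t^2\Pi_{t+1}}{1+B_t^2\Pi_{t+1}}$$
does not involve the signs, and it gives $\Pi_t\in[1,4/3]$ for $t\le T$. Hence $K_t^\star=-s_t\beta_t$, where $\beta_t$ is deterministic, $\beta_T=0$, and $\beta_t\in[\epsilon/3,\epsilon]$ for $t<T$.

Let $\bar R$ be the regret averaged over the signs. We may assume that it is finite. By (7) and the definition of the cost,
$$\bar R\ge\sum_t\mathbb E(u_t+s_t\beta_tx_t)^2,\qquad\sum_t\mathbb Ex_t^2\le\bar R+2T .\tag{12}$$

Let $\mathcal H_t$ be generated by $x_1,\dots,x_t$ and the learner's random seed. Write $x_{t+1}=\mu_t+s_t\psi_t+w_t$, where $\mu_t$ and $\psi_t$ are $\mathcal H_t$-measurable. Here $\psi_t=\epsilon x_t$ in Family A and $\psi_t=\epsilon u_t$ in Family B. Put $\Psi:=\sum_t\mathbb E\psi_t^2$.

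**Case $\Psi\le M/4$.** At least half of the blocks have $\sum_{q\in\text{block}}\mathbb E\psi_q^2\le1/2$. Fix such a block and a step $t\in\{2,\dots,T-1\}$ in it.

The block's sign is independent of the history at the start of the block. Each transition in the block adds at most $\mathbb E\psi_q^2/2$ to the mutual information between the sign and the history. This follows by comparing $\mathcal N(\mu_q+s_q\psi_q,1)$ with the reference law $\mathcal N(\mu_q,1)$. By Pinsker's inequality, $m_t:=\mathbb E[s_t\mid\mathcal H_t]$ then satisfies $\mathbb Em_t^2\le1/2$.

The Gaussian noise also gives $\mathbb P(|x_t|<1/4)\le1/5$. Therefore
$$\mathbb E(u_t+s_t\beta_tx_t)^2\ge\beta_t^2\,\mathbb E\big[x_t^2(1-m_t^2)\big]\ge\frac{\epsilon^2}9\cdot\frac1{16}\Big(\frac12-\frac15\Big)=\frac{\epsilon^2}{480}.$$
There are at least $T/12$ such steps, so $\bar R\ge T\epsilon^2/5760$.

**Case $\Psi>M/4$.** In Family A, (12) gives $3T\epsilon^2<\Psi\le\epsilon^2(\bar R+2T)$, so $\bar R>T$. In Family B, use $u_t^2\le2(u_t+s_t\beta_tx_t)^2+2\epsilon^2x_t^2$. Then (12) gives
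$$8T\epsilon^4<\Psi\le4\epsilon^2\bar R+4T\epsilon^4,$$
so $\bar R>T\epsilon^2$.

In every case, some choice of signs has regret at least $T\epsilon^2/5760$. This is of order $M$ in Family A and of order $\sqrt{MT}$ in Family B.

**Choosing $M$.** The drifting matrix has at most $M$ pieces and variation at most $2\epsilon(M-1)$. This variation is zero if $M=1$. It is at most $M^{3/2}T^{-1/2}$ in Family A and at most $M^{5/4}T^{-1/4}$ in Family B. Take, respectively,
$$M=\max\Big\{1,\Big\lfloor\min\Big(S_A,\,T^{1/3}V_A^{2/3},\,\frac{\varepsilon_0T}6\Big)\Big\rfloor\Big\},\qquad M=\max\Big\{1,\Big\lfloor\min\Big(S_B,\,T^{1/5}V_B^{4/5},\,\frac{\varepsilon_0T}6\Big)\Big\rfloor\Big\}.$$
These choices respect the budgets. When $M>1$, the jumps have size at most $1$ and are at least $1/\varepsilon_0$ steps apart, so (5) holds. Here $\varepsilon_0$ is an absolute constant and $S_A,S_B\le T$. The two lower bounds are therefore of order $\Phi_A$ and $\Phi_B$. ∎

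### H.2 Proof of Prop. 5.7

Let $n:=\lceil\log_2T\rceil+1<T$. Draw $A_1,\dots,A_n$ independently and uniformly from $\{-2,2\}$, and set $A_t:=A_n$ afterwards. Then $P(\theta_t)=2+\sqrt5\le5$ and $V_A\le4n$.

The inputs $u_t=-A_tx_t$ show that $\mathrm{OPT}\le5T$. For $t\le n$, the variable $A_t$ is centered and independent of the learner's $(x_t,u_t)$. Hence $\mathbb Ex_{t+1}^2\ge4\,\mathbb Ex_t^2+1$, which gives $\mathbb Ex_{n+1}^2\ge4^{n-1}\ge T^2$. Some realization of the sequence therefore has regret at least $T^2-5T$. ∎
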